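# Random Sensing of Orthosymmetric Classes: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector $x\in\mathbf R^m$ is known to lie in a convex class $X$ and must be recovered from linear measurements. When $X$ is an $\ell^1$ ball and the error is Euclidean, random measurements are essentially as good as the best that can be designed. We determine how much of this survives under orthosymmetry alone, meaning that the class and the norm measuring the error are unchanged by sign changes of the coordinates.

Whatever worst-case error $n$ optimally designed measurements achieve on such a class is also achieved, up to a factor $\mathrm{polylog}(m)$, by a matrix with $n^{3/2}\,\mathrm{polylog}(m)$ rows and independent centered Gaussian entries of suitable variances. For $p$-concave classes, $2\le p\le\infty$, the exponent falls to $3/2-1/p$. This exponent is best possible for every $p>2$, even for Euclidean error and even if the entries have arbitrary independent symmetric distributions. The extremal classes have $\log m=O(\log^3 n)$.

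At $p=2$ there is no loss in the exponent, and we obtain a formula for the Gel'fand widths in every orthosymmetric norm. It is accurate to a factor 3 in $n$ and a factor $O(\sqrt{\log(em/n)})$ in the error. The logarithm disappears when the dual norm has finite concavity. For Euclidean error, Basis Pursuit is near-optimal on every union of axis-parallel ellipsoids, convex or not.

**Key Words and Phrases.** Compressed Sensing. Optimal Recovery. Gel'fand $n$-widths. Unconditional Bases. Random Information. Basis Pursuit.

# 1 Introduction

One of the main messages of compressed sensing is that measurements need hardly be designed. Donoho [6] showed that, on sparsity classes defined by $\ell^q$ constraints with $q\le1$, nearly every matrix is near-optimal. His applications add a little design: coarse coefficients are read individually, a middle band is mixed at random, and fine scales are dropped. In effect one chooses the *sizes* of the matrix entries and leaves their *signs* to chance.

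His classes are orthosymmetric, that is, indifferent to the signs of the coefficients. For compression and statistical estimation, orthosymmetry already makes simple coordinatewise procedures nearly optimal [5]. So we ask: *if the class does not care about signs, can the signs of the sensing matrix be left to chance? If not, what is lost?*

We find the exact exponent of the loss.

## 1.1 Orthosymmetry Background

We identify an object with its coefficients in a fixed basis $(e_i)$. Products and powers of vectors are taken coordinatewise, $x_S$ is the restriction of $x$ to $S$, and $1_S$ is the indicator of $S$. The letters $C,c$ denote positive absolute constants, and $L=\log_2(2m)$.

A norm on $\mathbf R^m$ is *orthosymmetric* if it is invariant under sign changes. It is then monotone in the magnitudes of the coordinates. Unless stated otherwise, a *class* $X$ is the unit ball of such a norm $\|\cdot\|_X$, with dual norm $\|\cdot\|_{X^*}$. No invariance under permutations is assumed.

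**Definition 1.1** *Let $2\le p\le\infty$ and $1/p+1/r=1$. The class $X$ is $p$-concave if, for all $f,g$,*

$$\big\|(|f|^r+|g|^r)^{1/r}\big\|_{X^*}^r\le\|f\|_{X^*}^r+\|g\|_{X^*}^r. \tag{1.1}$$

This is the dual form of the usual notion, with constant one [19]. Every class is $\infty$-concave. Weighted and iterated mixed norms with exponents in $[1,p]$ are $p$-concave. In particular, weighted $\ell^1$ norms and group-sparsity norms are 2-concave.

## 1.2 Optimal Recovery Background

Errors are measured in a second orthosymmetric norm $\|\cdot\|_Y$. For a matrix $A$ put

$$w(A)=w(A;X,Y)=\max\{\|z\|_Y: z\in X,\ Az=0\}.$$

No reconstruction from $Ax$ has worst-case error below $w(A)$. Minimizing $\|\cdot\|_X$ subject to the data is a convex program with error at most $2w(A)$. The *Gel'fand width* $d^n=d^n(X,Y)$ is the minimum of $w(A)$ over matrices with $n$ rows, so it is the minimax error within a factor two [23].

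**Definition 1.2** *An independent design is a random matrix whose entries are independent and each symmetrically distributed about zero.*

The distributions may vary from entry to entry and may depend on $X$ and $Y$. Direct sampling, weighted Gaussian matrices, block-diagonal and multilevel Gaussian schemes, and random signs on any fixed zero pattern are all included. Some condition like symmetry is needed, since a deterministic matrix also has independent entries.

## 1.3 Two Surprises**Theorem 1** *Let $X$ be $p$-concave, $2\le p\le\infty$, let $Y$ be any orthosymmetric norm, and let $1\le n\le m$. There is an independent design $\Phi$ with centered Gaussian entries, of variances depending on $X,Y,n$ and possibly zero, having at most*

$$C\,n^{3/2-1/p}L^6$$

*rows and obeying, with probability at least $1-1/m$,*

$$w(\Phi;X,Y)\le C L^{5/2}\,d^n(X,Y).$$

Thus about $n^{3/2}$ random measurements always replace $n$ designed ones. The second surprise is that this exponent is the right one.

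**Theorem 2** *Fix $2<p\le\infty$ and $0<\eta<1/2$. There are $\delta>0$, a sequence of integers $n\to\infty$, and $p$-concave classes $X_n\subset\mathbf R^{m_n}$ with $\log m_n=O(\log^3n)$, for which the following holds. Every independent design $\Phi$ with at most $n^{3/2-1/p-\eta}$ rows obeys*

$$w(\Phi;X_n,\ell^2)\ge n^{\delta}\,d^n(X_n,\ell^2)$$

*with probability $1-o(1)$, uniformly over such designs.*

Powers of $L$ are $n^{o(1)}$ on these classes, so the two theorems match. The matrix that wins in Theorem 2 is explicit, with entries $0,\pm1$. Although the class is indifferent to signs, that matrix loses its advantage when the signs of its entries are redrawn.

## 1.4 Geometry and Widths

At $p=2$ one dense random block and a few direct samples suffice, and the widths can be evaluated. Define

$$W_n=\inf_{|R|\le2n}\ \inf_{\|\phi\|_{X^*}\le1}\ \max\{\|z\|_Y: z\in X,\ z_R=0,\ \|\phi z\|_2\le n^{-1/2}\}.$$

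The search over subspaces is here replaced by a search over a coordinate set $R$ and a weight vector $\phi$. Recall that $X^*$ is *$q$-concave* if $\sum_k\|f_k\|_{X^*}^q\le\|(\sum_k|f_k|^q)^{1/q}\|_{X^*}^q$ for all finite families.

**Theorem 3** *If $X$ is 2-concave, $Y$ is orthosymmetric and $1\le n\le m$, then*

$$W_n\le4\,d^n(X,Y),\qquad d^{3n}(X,Y)\le C\kappa\,W_n,$$

*with $\kappa=\sqrt{\log(em/n)}$. If $X^*$ is $q$-concave for some $q<\infty$, one may take $\kappa=\sqrt q$.*

Theorem 4, in Section 4, treats Euclidean error for unions of axis-parallel ellipsoids. These include the nonconvex $\ell^q$ balls of [6].

## 1.5 Earlier Work

The widths of $\ell^q$ balls are due to Kashin [16], Gluskin [11], and Garnaev and Gluskin [10]. For $q<1$, see [6] and Foucart, Pajor, Rauhut and Ullrich [7]. Further families have been treated one at a time, notably mixed norms by Vasil'eva [25] and by Dirksen and Ullrich [4], and intersections of balls by Vasil'eva [26]. Malykhin and Ryutin [20] proved lower bounds for Kolmogorov widths of unconditional sets.

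Random and optimal information have been compared for ellipsoids by Hinrichs, Krieg, Novak, Prochno and Ullrich [14], and for weighted $\ell^q$ balls by Hinrichs, Prochno and Sonnleitner [15]. Guédon, Litvak, Tatarko and Vritsiou [12] recently estimated random diameters of general convex bodies and answered questions left by those papers. All three concern uniformly distributed subspaces. We allow the distribution of every entry to be tuned to the class, and we know of no earlier result comparable to Theorem 1 or 2 in that setting.

## 1.6 Contents

Sections 2, 3 and 4 prove Theorems 1, 3 and 4. Section 5 records two extensions, and Section 6 gives examples. Section 7 proves Theorem 2.

# 2 Information

We use the Kashin–Garnaev–Gluskin theorem in the following form [10, 16, 8]. If $G$ is a standard Gaussian matrix with $k\le m$ rows and at most $m$ columns, then with probability at least $1-2e^{-ck}$,

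$$\|z\|_2\le C\sqrt{\log(em/k)/k}\;\|z\|_1\qquad\text{for all }z\in\ker G. \tag{2.1}$$

In particular, for $K\ge1$, using $\lceil CKL\rceil$ rows gives $\|z\|_2\le K^{-1/2}\|z\|_1$ on the kernel, except with probability $(2m)^{-10}$.

Fix an optimal $n\times m$ matrix $A$, with row space $V$. If $w(A)=0$, then $n=m$ and we sample every coordinate. Otherwise, scale $Y$ so that $w(A)=1$, and then rescale the coordinates so that $\|e_j\|_Y=1$ for all $j$. This preserves (1.1) and only changes the variances in the final design. Both $\|\cdot\|_Y$ and $\|\cdot\|_{Y^*}$ now dominate $\|\cdot\|_\infty$.

## 2.1 Interference Profiles

When $A$ is used to estimate the coordinates in a set $S$, the other coordinates interfere. We first bound the interference. The argument is a form of the $\sqrt{\log m}$ estimate for the Rademacher projection in a lattice; compare Pisier [24].

**Lemma 2.1** *For each coordinate set $S$ there is a matrix $P^S$, with rows indexed by $S$ and lying in $V$, such that*

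$$f_S(j)=\Big(\sum_{i\in S}(\delta_{ij}-P^S_{ij})^2\Big)^{1/2}$$

*satisfies $\|f_S\|_{X^*}\le3\sqrt L\,\|1_S\|_{Y^*}$.*

**Proof.** Put $b=\|1_S\|_{Y^*}$. Each sign vector $\sigma\in\{\pm1\}^S$ defines a functional of norm at most $b$ on $(\ker A,\|\cdot\|_X)$. By Hahn–Banach, $\sigma=v(\sigma)+u(\sigma)$ with $v(\sigma)\in V$ and $\|u(\sigma)\|_{X^*}\le b$.

Take $\sigma$ uniform and set $P^S_{ij}=E\,\sigma_iv_j(\sigma)$, so that $\delta_{ij}-P^S_{ij}=E\,\sigma_iu_j$. For each $j$ we can write $f_S(j)=E\,\zeta u_j$, where $\zeta=\sum_i\alpha_i\sigma_i$ and $\|\alpha\|_2=1$. Hoeffding's inequality and Cauchy–Schwarz give $E|\zeta|1_{\{|\zeta|>2\sqrt L\}}\le1/m$. Since $|u_j|\le b/\|e_j\|_{X^*}$,

$$f_S(j)\le2\sqrt L\,E|u_j|+\frac{b}{m\|e_j\|_{X^*}}.$$

Taking the $X^*$ norm gives $2\sqrt L\,b+b$ at most. QED

## 2.2 Covering the Critical Sets

Fix an integer $s\ge1$ and a height $\tau>0$. Call $S$ *critical* if

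$$|S|=s,\qquad \tau1_S\in X,\qquad 3\sqrt L\,\|1_S\|_{Y^*}\le\tau s/4.$$

For such a set,

$$\|f_S\|_{X^*}\le\tau s/4,\qquad \sum_{j\in S}f_S(j)\le s/4. \tag{2.2}$$

Write $F_S=\min(1,f_S^2)$ and $Q_S=1_S+F_S$. The next lemma is the only place where the rank of $A$ is used.

**Lemma 2.2** *If critical sets exist, there is a probability distribution $\nu$ on them such that*

$$T=\{j: E_\nu Q_S(j)\ge s/(16n)\}$$

*contains at least $s/8$ elements of every critical set.*

**Proof.** Let $\mu$ be any distribution on critical sets. Draw $S_1,\dots,S_k$ independently from $\mu$, where $k=\lceil2n/s\rceil$. Form the $ks\times ks$ matrix indexed by pairs $(l,i)$ with $i\in S_l$, whose entry in row $(l,i)$ and column $(l',j)$ is $P^{S_l}_{ij}$. Its rows are images of vectors in $V$ under one linear map, so its rank is at most $n$. The squared distances from the standard basis vectors to its column space therefore sum to at least $ks-n\ge ks/2$.

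For the basis vector indexed by $(l',j)$, that squared distance is at most

$$F_{S_{l'}}(j)+\min\Big(1,\sum_{l\ne l'}Q_{S_l}(j)\Big). \tag{2.3}$$

This is clear if (2.3) is at least 1. Otherwise $j$ lies in no other $S_l$, and (2.3) equals $\sum_lf_{S_l}(j)^2$, which is the squared distance to column $(l',j)$ itself.

Since $F_S\le f_S$, the first terms in (2.3) sum to at most $ks/4$, by (2.2). So the second terms sum to at least $ks/4$. Define

$$\Pi(\nu,S')=\sum_{j\in S'}\min\Big(1,\frac{2n}{s}E_\nu Q_S(j)\Big).$$

Taking expectations, and using Jensen's inequality and $k-1<2n/s$, we obtain $E_{S'\sim\mu}\Pi(\mu,S')\ge s/4$.

This holds for every $\mu$, and $\Pi$ is continuous and concave in $\nu$. The minimax theorem gives one $\nu$ with $\Pi(\nu,S')\ge s/4$ for all critical $S'$. Finally, $\Pi(\nu,S')\le|S'\cap T|+s/8$. QED

**Lemma 2.3** *There is a Gaussian independent design with at most $Cn^{3/2-1/p}L^4$ rows having the following property, except with probability $(2m)^{-9}$. No $z\in X$ in its kernel satisfies $|z_j|\ge\tau$ throughout a critical set.*

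**Proof.** If there are no critical sets, no rows are needed. Otherwise take $\nu$ and $T$ from Lemma 2.2, and let

$$R=\{j:\nu(j\in S)\ge s/(32n)\}.$$

Then $|R|\le32n$, and $E_\nu F_S(j)\ge s/(32n)$ for $j\in T\setminus R$.

Let $h_0$ be least with $4^{h_0}\ge64n$. For $0\le h\le h_0$ put $B_{S,h}=\{j:f_S(j)\ge2^{-h}\}$. Because $F_S\le4^{-h_0}+\sum_h4^{1-h}1_{B_{S,h}}$,

$$\sum_{S,h}\nu(S)\,4^{-h}1_{B_{S,h}}(j)\ge\frac{s}{256n},\qquad j\in T\setminus R.$$

Select each pair $(S,h)$ independently, with probability $\min(1,\,CL(n/s)\nu(S)4^{-h})$. The selected sets cover $T\setminus R$ with probability at least $3/4$. The expected sum of $4^h$ over selected pairs is at most $CL^2n/s$. By Markov's inequality, some selection both covers and has a sum of this order.

Shrinking the selected sets, we get a partition of $T\setminus R$ into blocks $B$, with levels $h(B)$, such that

$$\sum_B4^{h(B)}\le CL^2n/s,\qquad \|2^{-h(B)}1_B\|_{X^*}\le\tau s/4. \tag{2.4}$$

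The blocks are disjoint, so (1.1) gives $\|\sum_B\alpha_B2^{-h(B)}1_B\|_{X^*}\le\|\alpha\|_r\,\tau s/4$. By duality,

$$\big\|\big(2^{-h(B)}\|z_B\|_1\big)_B\big\|_p\le\tau s/4,\qquad z\in X. \tag{2.5}$$

Let $J$ be the smaller of $s$ and the number of blocks, with $J=1$ if there are none. By (2.4), $J\le CL\sqrt n$. Put $K=sJ^{1-2/p}$.

Sample each coordinate of $R$ directly. On each block place $\lceil C4^{h(B)}KL\rceil$ standard Gaussian rows supported on that block. The total number of rows is at most

$$32n+CL^3nJ^{1-2/p}\le CL^4n^{3/2-1/p}.$$

By (2.1), except with probability $(2m)^{-9}$, every kernel vector obeys $z_R=0$ and $\|z_B\|_2\le K^{-1/2}2^{-h(B)}\|z_B\|_1$ for all $B$.

A critical set $S$ meets at most $J$ blocks. For a kernel vector $z\in X$, Hölder's inequality and (2.5) give

$$\|z_{S\cap T}\|_2^2\le K^{-1}J^{1-2/p}(\tau s/4)^2=\tau^2s/16.$$

Since $|S\cap T|\ge s/8$, we cannot have $|z_j|\ge\tau$ throughout $S$. QED

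## 2.3 Proof of Theorem 1

Set $H=1152L^{5/2}$. Stack independent designs from Lemma 2.3, one for each power of two $s\le m$ and each height $\tau=2^{-a}H$, with $a$ an integer in $[1,3L]$. There are at most $3L^2$ of them. The number of rows and the probability that all succeed are then as claimed.

Suppose that all succeed, but some kernel vector $z\in X$ has $\|z\|_Y=H$. Choose $\psi\ge0$ with $\|\psi\|_{Y^*}=1$ and $\sum_j\psi_j|z_j|=H$. We have $|z_j|\le H$ and $\psi_j\le1$. Thus the coordinates with $|z_j|\le H/(4m)$ or $\psi_j\le1/(4m)$ contribute at most $H/4$ to the sum.

Divide the remaining coordinates into at most $9L^2$ groups on which

$$\tau<|z_j|\le2\tau,\qquad \lambda<\psi_j\le2\lambda,$$

where $\tau$ is one of our heights and $\lambda$ is a power of two. Some group $S_0$ satisfies $4\tau\lambda|S_0|\ge H/(12L^2)$. Take $S\subset S_0$ whose size $s\ge|S_0|/2$ is a power of two. Then $\tau1_S\in X$, and

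$$3\sqrt L\,\|1_S\|_{Y^*}\le\frac{3\sqrt L}{\lambda}\le\frac{288L^{5/2}\tau s}{H}=\frac{\tau s}{4}.$$

So $S$ is critical, contradicting Lemma 2.3. By homogeneity, $w(\Phi)\le H$. QED

# 3 Widths of 2-Concave Classes

The lower bound in Theorem 3 combines Lewis's extremal position [18] with the sign averaging familiar from Gluskin's work [11]. The extremal position takes the place of averaging over permutations.

**Lemma 3.1** *Let $X$ be 2-concave and let $A$ be an $n\times m$ matrix of rank $n$. There are $R$ and $\phi$, with $|R|\le2n$ and $\|\phi\|_{X^*}=1$, such that for every orthosymmetric $Y$,*

$$\|z\|_Y\le2w(A)\big(\|z\|_X+\sqrt n\,\|\phi z\|_2\big)\qquad\text{whenever }z_R=0. \tag{3.1}$$

**Proof.** By (1.1), $u\mapsto\||u|^{1/2}\|_{X^*}^2$ is an orthosymmetric norm. Hence there is a compact convex set $\mathcal M\subset[0,\infty)^m$ with

$$\|f\|_{X^*}^2=\max_{\mu\in\mathcal M}\sum_i\mu_if_i^2.$$

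Let $a_i$ be the columns of $A$. Minimize $\|(\|Ua_i\|_2)_i\|_{X^*}$ over $n\times n$ matrices $U$ of determinant one. The minimum exists because the columns span $\mathbf R^n$. Replace $A$ by a multiple of $UA$, so that the identity is a minimizer and $\phi_i=\|a_i\|_2$ has $\|\phi\|_{X^*}=1$.

Call $\mu\in\mathcal M$ *active* if $\sum_i\mu_i\phi_i^2=1$. For symmetric traceless $H$, taking the right derivative along $U=e^{tH}$ gives

$$\max_{\mu\text{ active}}\sum_i\mu_i\langle Ha_i,a_i\rangle\ge0.$$

The matrices $\sum_i\mu_ia_ia_i^T$ with $\mu$ active form a compact convex set, and each has trace one. The last inequality says that this set cannot be separated from $I/n$. So some active $\mu$ satisfies $\sum_i\mu_ia_ia_i^T=I/n$.

For $y\in\mathbf R^n$ define $c(y)_j=n\mu_j\langle y,a_j\rangle$. Then $Ac(y)=y$. If $\|f\|_{X^*}\le1$, Cauchy–Schwarz gives

$$|\langle f,c(y)\rangle|\le n\Big(\sum_j\mu_j\langle y,a_j\rangle^2\Big)^{1/2}=\sqrt n\,\|y\|_2.$$

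Thus $\|c(y)\|_X\le\sqrt n\|y\|_2$.

Let $R=\{i:n\mu_i\phi_i^2>1/2\}$, which has at most $2n$ elements. Given $z$ with $z_R=0$ and uniform random signs $\sigma$, the vector $v=\sigma z-c(A(\sigma z))$ lies in $\ker A$. It satisfies

$$E\|v\|_X\le\|z\|_X+\sqrt n\,\|\phi z\|_2,\qquad E\,\sigma_jv_j=(1-n\mu_j\phi_j^2)z_j.$$

Hence $\frac12\|z\|_Y\le\|E\,\sigma v\|_Y\le E\|v\|_Y\le w(A)\,E\|v\|_X$. QED

**Proof of Theorem 3.** An optimal matrix may be taken to have rank $n$. Lemma 3.1 then gives $W_n\le4d^n$.

Conversely, given $R$ and $\phi$, measure $x_R$ and $G(\phi x)$, where $G$ is standard Gaussian with $n$ rows. Since $\|\phi z\|_1\le1$ on $X$, (2.1) gives a realization with

$$\|\phi z\|_2\le C\kappa n^{-1/2} \tag{3.2}$$

for all kernel vectors $z\in X$. By homogeneity, these have $\|z\|_Y\le C\kappa W_n$.

For the last assertion we use the low-$M^*$ estimate [22]. It states that, for a compact convex symmetric set $\mathcal K$, with positive probability $\mathcal K\cap\ker G$ has Euclidean radius at most $Cn^{-1/2}E\max_{x\in\mathcal K}\langle g,x\rangle$, where $g$ is standard Gaussian. Take $\mathcal K=\phi X$. By $q$-concavity,

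$$E\|\phi g\|_{X^*}\le\big\|(E|\phi g|^q)^{1/q}\big\|_{X^*}\le C\sqrt q.$$

This gives (3.2) with $\kappa=\sqrt q$. QED

# 4 Basis Pursuit

In this section the error is Euclidean and $X$ need not be convex. Let $\mathcal T\subset[0,\infty)^m$ be any nonempty family of semi-axes, and put

$$X=\bigcup_{t\in\mathcal T}\{tu:\|u\|_2\le1\}.$$

For a target accuracy $\epsilon>0$ define

$$T=\{i:\sup_{t\in\mathcal T}t_i>\epsilon\},\qquad K=\sup_{t\in\mathcal T}\sum_{i\in T}\min(1,t_i^2/\epsilon^2). \tag{4.1}$$

If $T$ is empty, the estimate zero has error at most $\epsilon$. Otherwise $K\ge1$.

**Theorem 4** *Suppose $T$ is nonempty.*

*(a) Every method using fewer than $K/4$ fixed linear measurements has worst-case $\ell^2$ error at least $\epsilon/4$ on $X$.*

*(b) Take $\lceil CK\log(em/K)\rceil$ standard Gaussian measurements of $x_T$. Reconstruct by $\ell^1$ minimization on $T$ and by zero elsewhere. With probability at least $0.99$, the $\ell^2$ error is at most $C\epsilon$ for all $x\in X$.*

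**Proof.** (a) Let $A$ have $n<K/4$ rows. Choose $t\in\mathcal T$ so that $t'=\min(t,\epsilon)1_T$ has $\|t'\|_2^2>4n\epsilon^2$. Let $P$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(t')$. Its trace is at most $n$, so some $i\in T$ has $P_{ii}<(t_i')^2/(4\epsilon^2)$.

Put $u=(\epsilon/t_i')Pe_i$, so that $\|u\|_2<1/2$. Both $\epsilon e_i$ and $t'u$ belong to $X$, and they have the same image under $A$. Their distance is at least $\epsilon/2$.

(b) Write $x=tu$. Then $\|x_{T^c}\|_2\le\epsilon$. The set $J=\{i\in T:t_i>\epsilon\}$ has at most $K$ elements, and Cauchy–Schwarz gives $\|x_{T\setminus J}\|_1\le\epsilon\sqrt K$.

Now apply the standard guarantee for Basis Pursuit [2, 8] with $k=\lceil K\rceil$. With $Ck\log(em/k)$ Gaussian measurements and the stated probability, the $\ell^2$ error for every vector is at most $Ck^{-1/2}$ times its $\ell^1$ distance to the $k$-sparse vectors. QED

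# 5 Immediate Extensions

## 5.1 Uniform Error

For $Y=\ell^\infty$ the exponent in Theorem 1 is 1 for *every* convex orthosymmetric class. In the normalization of Section 2, a vector $z\in X$ with $|z_j|\ge12\sqrt L$ makes $\{j\}$ critical for $s=1$ and $\tau=12\sqrt L$. Lemma 2.3 is then needed only once, with $J=1$. Hence $CnL^3$ rows give $w(\Phi)\le12\sqrt L\,d^n(X,\ell^\infty)$.

## 5.2 Transitive Symmetry

Suppose $X$ is 2-concave, and both $X$ and $Y$ are invariant under a transitive group of coordinate permutations. Let $\rho=\max_{x\in X}\|x\|_1$ and

$$\widetilde W_n=\max\{\|z\|_Y:z\in X,\ \|z\|_2\le\rho/\sqrt n\}.$$

Then

$$\tfrac18\widetilde W_n\le d^n(X,Y)\le C\kappa\widetilde W_n,\qquad n\le m/4. \tag{5.1}$$

The upper bound is (3.2) with $\phi\equiv1/\rho$, so it is attained by an ordinary Gaussian matrix.

For the lower bound, take $R,\phi$ from Lemma 3.1. Averaging $\phi^2$ over the group and using (1.1) gives $\rho\|\phi\|_2\le\sqrt m$. Let $z$ be feasible for $\widetilde W_n$, let $\pi$ be a random group element, and put $z^\pi=(\pi z)1_{R^c}$. Then

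$$E\|\phi z^\pi\|_2\le n^{-1/2},\qquad E\,\pi^{-1}z^\pi=(1-|R|/m)z.$$

Averaging (3.1) gives $\frac12\|z\|_Y\le4d^n$.

# 6 Stylized Applications

**$\ell^q$ balls.** For $0<q\le1$, the unit $\ell^q$ ball is the union of the ellipsoids with $\|t\|_a\le1$, where $1/a=1/q-1/2$. For $\epsilon<1$, (4.1) gives $K\asymp\min(m,\epsilon^{-a})$. Theorem 4 thus contains the rate in [6].

**Overlapping groups.** Let $X$ be the convex hull of Euclidean balls of radii $b_l$ supported on arbitrary coordinate sets $J_l$. By Cauchy–Schwarz, $X$ is the union of the ellipsoids with $t^2=\sum_l\theta_lb_l^2\,1_{J_l}$, where $\theta$ ranges over probability vectors. The number $K$ is then the value of a linear program. It determines the measurement complexity up to one logarithm and a constant factor in accuracy, however the groups overlap.

**Mixed norms.** Let $X$ be an unweighted iterated mixed-norm ball on a rectangular array of any depth, with fixed exponents in $(1,2]$. Let $Y$ be any unweighted mixed norm on the same array. Then (5.1) determines $d^n$, for $n\le m/4$, up to constants independent of all the dimensions.

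# 7 Classes Where Nearly All Matrices Fail

We now prove Theorem 2. The coordinates will be divided into blocks. The class will contain sparse signals, together with nuisance vectors of very small Euclidean norm. A designed matrix ignores the strongest nuisance by exact cancellation. An independent design cannot, and the nuisance hides a signal from it.

Throughout, $s$ is a large prime and

$$d=\lceil10\log s\rceil,\qquad D=100d^3,\qquad M=2^{D-1},\qquad \varepsilon=s^{-\eta/2}.$$

Thus $D$ is polylogarithmic in $s$, while $M$ grows faster than any power of $s$.

## 7.1 Sampling by Equators

Let $\mathcal G\subset\{\pm1\}^D$ consist of the $M$ vectors with an even number of minus signs. For $g\in\mathcal G$, the *equator* $H_g=\{g'\in\{\pm1\}^D:\langle g,g'\rangle=0\}$ lies in $\mathcal G$, since $4\mid D$. It has at least $M/D$ elements.

The next lemma is a discrete version of the equator sampling theorem of Klartag and Regev [17], and we use their hypercontractive method. The difficulty of avoiding orthogonal pairs in the cube goes back to Frankl and Rödl [9].

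**Lemma 7.1** *Suppose $f:\mathcal G\to[0,e^d]$ has mean one. Then the proportion of $g\in\mathcal G$ for which $f$ has average below $1/2$ on $H_g$ is less than $e^{-d}$.*

**Proof.** Write $\mathcal Af(g)$ for the average over $H_g$. It suffices to show $E_{\mathcal G}\,h\,\mathcal Af>1/2$ for every $h:\mathcal G\to[0,e^d]$ of mean one. Indeed, the normalized indicator of a large exceptional set would violate this.

Extend $2f$ and $2h$ by zero to functions $F$ and $F'$ on the cube. Each has mean one and is bounded by $2e^d$. The Walsh characters diagonalize $\mathcal A$. Reading off coefficients of $(1-x^2)^{D/2}$ shows that the eigenvalues vanish in odd degrees, and that

$$|\lambda_{2l}|=\binom{D/2}{l}\Big/\binom{D}{2l}\le\binom{D/2}{l}^{-1}\le(2l/D)^l.$$

Complementary characters agree on $\mathcal G$. Writing $F_j$ for the part of $F$ of degree $j$, we get

$$|E_{\mathcal G}\,h\,\mathcal Af-1|\le\sum_{1\le l\le D/4}|\lambda_{2l}|\,\|F_{2l}\|_{L^2}\|F'_{2l}\|_{L^2}.$$

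Bonami's inequality [1] gives $\sum_jd^{-j}\|F_j\|_{L^2}^2\le\|F\|_{L^{1+1/d}}^2\le e^2$, and likewise for $F'$. So the terms with $l\le d$ contribute at most $e^2\sum_{l\ge1}50^{-l}<0.16$.

For $d<l\le D/4$ we have $|\lambda_{2l}|\le\binom{D/2}{d}^{-1}\le(2d/D)^d$. These terms contribute at most $2e^d(2d/D)^d<0.11$. QED

## 7.2 The Class

The coordinates are the pairs $i=(a,g)\in\mathbf F_s^2\times\mathcal G$, so $m=s^2M$. The *blocks* are $B_a=\{a\}\times\mathcal G$. For $i=(a,g)$ write $a(i)=a$ and $H(i)=\{a\}\times H_g$. Put $I_0=d(D+1)$.

We need a family of coordinate sets $S_\ell$ with two properties.

**D1** Each $S_\ell$ has $s$ elements, in distinct blocks. For $\ell\ne\ell'$, at most $I_0$ blocks meet both $S_\ell$ and $S_{\ell'}$.

**D2** The elements of $S_\ell$ are indexed by $t\in\mathbf F_s$. For uniform $\ell$ they are $d$-wise independent, and the $t$-th is uniform on $\{t\}\times\mathbf F_s\times\mathcal G$.

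A variant of the polynomial designs of Nisan and Wigderson [21] provides this. Identify $\mathcal G$ with the field $\mathbf F_M$, and fix an injection $\iota:\mathbf F_s\to\mathbf F_M$. To each of the $M^d$ polynomials $\chi$ over $\mathbf F_M$ of degree less than $d$, assign a different polynomial $u_\chi$ in the $\mathbf F_s$-span of $t^d,\dots,t^{I_0-1}$. This is possible since $s^{dD}\ge M^d$. For $\ell=(\chi,v)$, with $v$ a polynomial over $\mathbf F_s$ of degree less than $d$, set

$$S_\ell=\big\{\big((t,\,u_\chi(t)+v(t)),\ \chi(\iota t)\big):t\in\mathbf F_s\big\}.$$

The polynomials $u_\chi+v$ are distinct and have degree below $I_0$, which gives D1. Interpolation gives D2, first for $\chi$ and then for $v$ conditional on $\chi$.

Define the norm $\mathcal N(x)=\big\|\big(\sqrt M\,\|x_{B_a}\|_2\big)_a\big\|_p$ and three kinds of sets:

$$\begin{aligned}
U_\ell&=\{x:\ \mathrm{supp}\,x\subset S_\ell,\ \|x\|_p\le s^{1/p}\},\\
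V_\ell&=\{x:\ \mathrm{supp}\,x\subset\textstyle\bigcup_{i\in S_\ell}H(i),\ \mathcal N(x)\le\varepsilon s\},\\
Z&=\{x:\ \mathcal N(x)\le\varepsilon s^{1/p}\}.
\end{aligned}$$

Let $X$ be the convex hull of all these sets. It is an orthosymmetric body. Its dual norm is a maximum of multiples of restricted $\ell^r$ and $\ell^r(\ell^2)$ norms. Each of these satisfies (1.1), since $r\le2$, and so does their maximum. Hence $X$ is $p$-concave.

For large $s$, every vector in $Z$ or in any $V_\ell$ has Euclidean norm at most 1.

## 7.3 A Good Matrix

On each block take the $D$ measurements $\sum_gg_k\,x_{(a,g)}$, $1\le k\le D$. This uses $n=s^2D$ rows, and $\log m=O(\log^3n)$.

A kernel vector $z$ satisfies $\sum_{g'}\langle g,g'\rangle z_{(a,g')}=0$ for all $a$ and $g$. Consequently

$$\|z_{S_\ell}\|_1\le\Lambda_\ell(z),\qquad \Lambda_\ell(x)=\sum_{i\in S_\ell}\big\|x_{B_{a(i)}\setminus(H(i)\cup\{i\})}\big\|_1.$$

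The seminorm $\Lambda_\ell$ vanishes on $U_\ell$ and $V_\ell$. For $\ell'\ne\ell$, property D1 bounds it by $I_0s^{1/p}\le I_0\varepsilon s$ on $U_{\ell'}$, and by $I_0\varepsilon s$ on $V_{\ell'}$. Hölder's inequality bounds it by $\varepsilon s$ on $Z$. So every kernel vector $z\in X$ has $\|z_{S_\ell}\|_1\le I_0\varepsilon s$ for all $\ell$.

Such a $z$ is within Euclidean distance 1 of the convex hull of the $U_\ell$. Therefore

$$\|z\|_2^2\le s^{1/p}\max_\ell\|z_{S_\ell}\|_r+\|z\|_2\le s^{1/p}(I_0\varepsilon s)^{1-2/p}\|z\|_2^{2/p}+\|z\|_2.$$

With $\theta=(1-2/p)/(2-2/p)>0$, this yields

$$d^n(X,\ell^2)\le2+2\sqrt s\,(I_0\varepsilon)^\theta. \tag{7.1}$$

In view of (7.1), Theorem 2 follows, with $\delta=\eta\theta/5$, from the next lemma.

**Lemma 7.2** *If $\Phi$ is an independent design with $N\le n^{3/2-1/p-\eta}$ rows, then $w(\Phi;X,\ell^2)\ge\sqrt s/7$ with probability $1-o(1)$, uniformly over $\Phi$.*

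Its proof occupies the rest of this section. Note that $N\le s^3$ for large $s$.

## 7.4 Rescaling the Design

Condition on the magnitudes of the entries. Then $\Phi_{ki}=\sigma_{ki}\xi_{ki}$, with fixed $\xi_{ki}\ge0$ and independent uniform signs $\sigma_{ki}$. We may assume that all $\xi_{ki}>0$. Indeed, the condition $w(\Phi)\ge\sqrt s/7$ is closed and there are finitely many sign patterns, so a uniform probability bound passes to the limit.

We use an entropy form of Sinkhorn's matrix scaling. The idea of shrinking a minority of columns to control all of them is that of Cohen et al. [3]. Put $\beta=4N/m$, and note that

$$M\beta\le4D^{3/2}s^{1-2/p-2\eta}. \tag{7.2}$$

Maximize $\sum_{k,i}q_{ki}\log(\xi_{ki}^2/q_{ki})$ over $q\ge0$ subject to

$$\sum_iq_{ki}=1,\qquad \frac1{2s^2}\le\gamma_{ka}\le\frac1s,\qquad \sum_kq_{ki}\le\beta, \tag{7.3}$$

where $\gamma_{ka}=\sum_{i\in B_a}q_{ki}$. The choice $q\equiv1/m$ is feasible and the objective has infinite slope at zero, so the maximizer is positive. The Lagrange conditions give

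$$q_{ki}=\xi_{ki}^2\,\alpha_k\,b_{k,a(i)}\,\omega_i,$$

with positive factors satisfying the following:

- $\omega_i\le1$, with equality unless $\sum_kq_{ki}=\beta$. Hence $\omega_i<1$ for at most $m/4$ coordinates.
- $b_{ka}<1$ only if $\gamma_{ka}=1/s$.
- $b_{ka}>1$ only if $\gamma_{ka}=1/(2s^2)$. Hence $\Gamma_k=\sum_{a:\,b_{ka}\le1}\gamma_{ka}$ is at least $1/2$.

Put $\Psi_{ki}=\sqrt{\alpha_k\omega_i}\,\Phi_{ki}$. If $\Psi z=0$, then $\Phi(\sqrt\omega\,z)=0$. Define unit vectors $\psi_{ka}$, supported on $B_a$, by $\psi_{ka}(i)=\sigma_{ki}\sqrt{q_{ki}/\gamma_{ka}}$. Then

$$(\Psi z)_k=\sum_a\sqrt{\gamma_{ka}/b_{ka}}\;\langle\psi_{ka},z\rangle,\qquad \psi_{ka}(i)^2\le8N/M. \tag{7.4}$$

## 7.5 Choosing the Signal

Call $i\in B_a$ *good* if $\omega_i=1$ and $\|(\psi_{ka})_{H(i)}\|_2^2\ge1/(2D)$ for all $k$. This does not depend on the signs. By (7.4), Lemma 7.1 applies to each function $M\psi_{ka}^2$. The proportion of good coordinates is therefore at least $3/4-Ne^{-d}\ge1/2$. By D2, a random $S_\ell$ has at least $s/2$ good elements on average. It thus has at least $s/4$ with probability at least $1/3$.

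For each block $a$ and each coordinate $i$, define

$$\Theta_a(i)=\sum_kq_{ki}\gamma_{ka}.$$

By (7.3), $0\le\Theta_a(i)\le\beta/s$. By D2,

$$E_\ell\sum_{i\in S_\ell}\Theta_a(i)=\frac sm\sum_k\gamma_{ka}\le\frac sm\,M\beta=\frac\beta s.$$

Consider a sum of $d$-wise independent variables in $[0,1]$ with total mean at most 1. Expanding its $d$-th power bounds its $d$-th moment by the number of partitions of $\{1,\dots,d\}$, hence by $d^d$. So it exceeds $ed$ with probability at most $e^{-d}$.

A union bound over the $s^2$ blocks now lets us fix $\ell$ and a set $S\subset S_\ell$ of good coordinates with

$$|S|\ge s/4,\qquad \sum_{i\in S}\Theta_a(i)\le ed\beta/s\quad\text{for every }a. \tag{7.5}$$

The random signs enter only at the next step. Restrict the vectors $(\psi_{ka})_k$ to a fixed subset of $B_a$. By (7.4), the off-diagonal part of their Gram matrix has expected squared Frobenius norm at most $8N^3/M$.

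Apply this to all the blocks and to all the sets $H(i)$, $i\in S$. Except with probability $O(D^2s^2N^3/M)=o(1)$, each off-diagonal part has operator norm at most $1/(4D)$. The smallest eigenvalues are then at least $1/2$ on blocks and at least $1/(4D)$ on the sets $H(i)$.

On this event, any values $\langle\psi_{ka},c\rangle=v_k$, $1\le k\le N$, can be attained in either of two ways:

**I1** by a vector $c$ supported on $B_a$, with $\|c\|_2^2\le2\|v\|_2^2$;

**I2** if $i\in S\cap B_a$, by a vector $c$ supported on $H(i)$, with $\|c\|_2^2\le4D\|v\|_2^2$.

## 7.6 Hiding the Signal

We cancel a signal on $S$ in two steps. Rows concentrated on the block of a signal coordinate are corrected inside that block. What remains is spread over all the blocks.

*Local correction.* For $i\in S$, with $a=a(i)$, use I2 to choose $c^i$ supported on $H(i)$ with

$$\langle\psi_{ka},c^i\rangle=\psi_{ka}(i)\,1_{\{b_{ka}<1\}}.$$

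When $b_{ka}<1$ we have $\psi_{ka}(i)^2=sq_{ki}$. Hence $\|c^i\|_2^2\le4Ds\beta$. Moreover,

$$\big(\Psi(e_i-c^i)\big)_k^2=\Psi_{ki}^2\,1_{\{b_{ka}\ge1\}}\le q_{ki}.$$

Since $2Ne^{-d}<1$, Hoeffding's inequality provides signs $\zeta_i$ for which $y=\Psi\sum_{i\in S}\zeta_i(e_i-c^i)$ satisfies

$$y_k^2\le2d\sum_{i\in S}q_{ki},\qquad 1\le k\le N. \tag{7.6}$$

*Spread correction.* Use I1 on every block to choose $c$ with

$$\langle\psi_{ka},c\rangle=\frac{y_k\sqrt{\gamma_{ka}b_{ka}}}{\Gamma_k}\,1_{\{b_{ka}\le1\}}.$$

By (7.4), $\Psi c=y$. By (7.5) and (7.6),

$$\|c_{B_a}\|_2^2\le8\sum_ky_k^2\gamma_{ka}\le16d\sum_{i\in S}\Theta_a(i)\le16ed^2\beta/s.$$

*Membership in the class.* Using (7.2), we find for large $s$ that

$$\mathcal N\Big(\sum_{i\in S}\zeta_ic^i\Big)\le s^{1/p}\sqrt{4DsM\beta}\le s^{1-\eta+o(1)}\le\varepsilon s,$$

$$\mathcal N(c)\le s^{2/p}\sqrt{16ed^2M\beta/s}\le s^{1/p-\eta+o(1)}\le\varepsilon s^{1/p}.$$

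Therefore

$$z=\sum_{i\in S}\zeta_ie_i-\sum_{i\in S}\zeta_ic^i-c$$

lies in $\ker\Psi$ and in $U_\ell+V_\ell+Z\subset3X$.

The vectors $c^i$ vanish on $S$, and $\|c\|_2\le1$, so $\|z_S\|_2\ge\sqrt s/2-1$. We have $\omega\le1$ everywhere and $\omega=1$ on $S$. Hence $\sqrt\omega\,z/3$ belongs to $X\cap\ker\Phi$ and has Euclidean norm at least $\sqrt s/7$. This proves Lemma 7.2 and Theorem 2. QED

# 8 Conclusion

## 8.1 Summary

Over $p$-concave orthosymmetric classes and orthosymmetric losses, the worst-case cost of using independent symmetric entries is the replacement of $n$ by $n^{3/2-1/p}$, up to lower-order factors. For the 2-concave classes typical of sparsity modelling, the exponent is 1, and the near-optimality of random sensing found in [6] persists. For general convex orthosymmetric classes it is $3/2$.

## 8.2 What Remains

The variances in Theorem 1 are extracted from an optimal matrix, and we give no efficient way to compute them from $X$ and $Y$. The powers of $L$ have not been optimized. For $p>2$ we compare random with optimal designs but give no formula for the widths. Finally, the classes in Theorem 2 have quasi-polynomial dimension, and we do not know whether the same exponent occurs when $m$ is a fixed power of $n$.
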